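# LIMIDs of Policy Updating: Which Fallible Decisions Must Be Optimized Together

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lauritzen and Nilsson showed that one cycle of Single Policy Updating solves a limited memory influence diagram (LIMID) whose minimal reduction is soluble. We extend this result to all LIMIDs and prove a converse. From the graph alone we compute, in polynomial time, a subdiagram called the *core* and disjoint *blocks* of decisions. One joint update of each block in the core gives a globally optimal strategy.

If decisions may be executed with error, the core and the blocks are best possible. Suppose a scheme deletes information arcs and updates prescribed sets of decisions, and that its local maxima are global for every strictly positive specification. Then it retains the core, and each block lies within one of its sets. For error-free decisions we prove this converse on a class of diagrams that includes memoryless POMDPs, and a converse for single policies on all minimal diagrams.

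**Key words:** Influence diagram; local maximum; policy updating; relevance graph; solubility; team decision problem.

## 1 Introduction

When the policies of a decision problem are improved a few at a time, the process may halt short of the optimum. We ask which policies have to be revised together to exclude this.

Lauritzen and Nilsson (2001) gave the basic positive answer. One deletes non-requisite information arcs until the minimal reduction $\mathcal L_{\min}$ is reached. If this is soluble, one cycle of Single Policy Updating from the uniform strategy is optimal. A related theory of stepwise solvability is due to Zhang *et al.* (1994). Koller and Milch (2003) introduced the relevance graph, whose acyclicity generalizes solubility, and decomposed games along its strong components. Joint optimization of groups of decisions was developed by Detwarasiti and Shachter (2005) and Lee *et al.* (2021), and Mauá and Cozman (2016) studied updating $k$ policies at a time.

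Combining reduction with decomposition, one can solve a LIMID by jointly updating each strong component of the relevance graph of $\mathcal L_{\min}$. These components can be far larger than necessary.

**Example 1 (SITES)** A firm has $n$ sites. At site $i$, two workers take decisions $a_i$ and $b_i$ after seeing their respective readings $s_i$ and $t_i$ of a local state $h_i$. The utility $u_i$ has parents $h_i,a_i,b_i$. For $i>1$ the workers also see respective reports $r_i$ and $r_i'$, each with parents $a_{i-1},b_{i-1}$.

All observations are requisite. For $r_i$ this is shown by the trail
$$r_i\leftarrow a_{i-1}\to r_i'\to b_i\to u_i .$$
The relevance graph is strongly connected, so the method above updates all $2n$ decisions together. We shall see that pairs suffice. □

We associate with every diagram a core and a collection of blocks. Theorem 1 shows that one update of each block is optimal. Theorem 2 shows that a scheme which omits an arc of the core, or never updates some block as a whole, has a suboptimal local maximum for some specification. Thus the size of the largest block is the exact threshold for updating $k$ policies at a time.

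The specifications in Theorem 2 allow the executed action to be a noisy version of the intended one. Section 5 removes this allowance in two cases. All the converses concern arbitrary starting strategies, and their counterexamples use finite state spaces that depend on the diagram.

Several ingredients have predecessors. Building a reduction by restoring arcs is an idea of Milch and Koller (2008). Their reduction introduces no new equilibria but may lose the best ones, and ours also restores arcs used for signalling. Mahajan and Tatikonda (2015) and Lee and Bareinboim (2020) remove observations that merely coordinate decisions. The audit in Section 4.2 adapts the parity and table-lookup construction of van Merwijk *et al.* (2022), which Carey *et al.* (2024) extended to certain insoluble diagrams. Those works concern which observations matter. Our aim is to determine exactly which decisions must be updated jointly.

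## 2 Describing LIMIDs and their blocks

### 2.1 Diagrams and specifications

A *diagram* $\mathcal L$ is a directed acyclic graph of chance nodes, decision nodes and childless value nodes. Arcs into decisions are *information arcs*. We write $\mathrm{pa}(v)$ for the parents of $v$, and put $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The set $\mathrm{An}(v)$ consists of $v$ and its ancestors. This notation extends to sets by taking unions.

A *specification* assigns finite state spaces to the chance and decision nodes, a table $p_r(x_r\mid x_{\mathrm{pa}(r)})$ to each chance node, and a utility $U_u(x_{\mathrm{pa}(u)})$ to each value node. Each decision $d$ also has a finite set of alternatives $a$ and an *execution table* $\kappa_d(x_d\mid a)$.

The specification is *ordinary* if the alternatives are the states and are executed without error. This is the setting of Lauritzen and Nilsson. It is *positive* if all entries of all $p_r$ and $\kappa_d$ are positive.

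A *policy* $\delta_d(a\mid x_{\mathrm{pa}(d)})$ gives $d$ the table $p_d=\sum_a\kappa_d\delta_d$. A *strategy* $q$ consists of one policy for each decision, and $\mathrm{EU}(q)$ is the expectation of $\sum_uU_u$ under $\prod_vp_v$. The *uniform* strategy chooses all alternatives with equal probability. Since $\mathrm{EU}$ is affine in each policy, maxima are attained by pure policies.

### 2.2 Moves and traps

To *update* a set of decisions is to maximize $\mathrm{EU}$ jointly over their policies. Let $\mathcal B$ be a family of sets of decisions.

**Definition 1** A strategy is a *$\mathcal B$-local maximum* if no update of a member of $\mathcal B$ improves it. A *move* passes from one pure strategy to another, changes policies only within one member of $\mathcal B$, and does not decrease $\mathrm{EU}$. A *trap* is a pure strategy from which no global maximum can be reached by moves.

If a trap exists, the best strategy reachable from it is a $\mathcal B$-local maximum that is not global.

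### 2.3 Reliance

Let $\Upsilon_d$ be the set of value descendants of a decision $d$, and put $A_d=\mathrm{An}(\Upsilon_d)$. Two nodes $v,w\in A_d$ are *$d$-linked through $x$* if
$$x\in(\mathrm{fa}(v)\cap\mathrm{fa}(w))\setminus\mathrm{fa}(d).$$
Let $N_d$ consist of $\Upsilon_d$ and all nodes joined to it by chains of $d$-links. The node $d$ has no $d$-links, so $d\notin N_d$.

**Definition 2** A decision $d$ *relies on* a decision $c$ if $c\in N_d$. The *components* of a diagram are the strong components of this relation among the decisions with $\Upsilon_d\ne\emptyset$.

A walk may repeat nodes. An interior position is a *collider* if both adjacent arcs point to it. The walk is *$d$-open* if its colliders are exactly the interior positions occupied by nodes of $\mathrm{fa}(d)$. An *entry walk* for $d$ is a walk $w_0,\ldots,w_n$ with $w_n\in\Upsilon_d$ that is $d$-open when an extra arc into $w_0$ is prefixed. Its colliders are counted with this arc present.

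The moralization criterion of Lauritzen *et al.* (1990) equates d-separation with separation in the moral graph of the ancestral set. It shows that $v\in N_d$ exactly when a new parent of $v$ is d-connected to $\Upsilon_d$ given $\mathrm{fa}(d)$. Reliance is thus the relevance relation of Koller and Milch. By the description of d-connection through walks (Shachter 1998), $v\in N_d$ exactly when an entry walk starts at $v$.

Every node of an entry walk lies in $N_d$. Indeed, it leads along the walk to a collider or to $w_n$, so it lies in $A_d$, and consecutive nodes are linked through the tail of the arc between them.

**Lemma 1**

1. *$A_d\setminus N_d\subseteq\mathrm{An}(d)$.*
2. *If a decision $e\ne d$ lies in $A_d\setminus N_d$, then $N_d\subseteq N_e$.*
3. *Each component is connected by pairs of decisions that rely on each other.*

**Proof:** A directed path to $\Upsilon_d$ that avoids $\mathrm{fa}(d)$ is a chain of $d$-links. This gives (1).

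In (2) we therefore have $\Upsilon_d\subseteq\Upsilon_e$. No link within $N_d$ passes through $\mathrm{fa}(e)$, since $e\notin N_d$. All these links are thus $e$-links, proving (2).

For (3), write $d\Rightarrow e$ for reliance. If $d\Rightarrow e$, the two share a value descendant, so $d\in A_e$. If moreover $e\not\Rightarrow d$, then $N_e\subseteq N_d$ by (2).

Partition the decisions into classes connected by mutual reliance, and suppose a closed reliance sequence meets two classes. A shortest such sequence contains $d\Rightarrow e\Rightarrow f$ with $d,e$ in different classes. Then $f\ne d$ and $d\Rightarrow f$, so $e$ can be omitted. By minimality, $f$ is in the class of $d$. Hence $e\Rightarrow f$ also changes class, and we can omit $f$ instead. The shorter sequence contains both $d$ and $e$, a contradiction. □

### 2.4 The core

For a set $Y$ of information arcs, let $\mathcal L_Y$ be obtained from $\mathcal L$ by deleting all other information arcs.

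**Definition 3** A *witness* for an information arc $p\to d$, relative to $Y$, is a walk $p=v_0,\ldots,v_n$ such that

- it is $d$-open in $\mathcal L$;
- $v_n$ is a value descendant of $d$ in $\mathcal L_Y$;
- for some $m\ge0$, it begins with $v_0\leftarrow\cdots\leftarrow v_m$ in $\mathcal L$ and thereafter uses only arcs of $\mathcal L_Y$.

Start with $Y=\emptyset$ and add arcs having witnesses for as long as possible. The final diagram $\mathcal L_Y$ is the *core* $\mathcal L^\circ$. Its components are the *blocks* of $\mathcal L$.

Witnesses persist as $Y$ grows, so the order of additions is immaterial. For fixed $d$ and $Y$, one graph search finds all arcs with witnesses, by recording the direction of arrival and the part of the walk being traversed. The core and blocks can therefore be found in time $O(ks^2)$ for a diagram with $k$ decisions and $s$ nodes and arcs.

In SITES the readings have witnesses such as $s_i\leftarrow h_i\to u_i$. Once their arcs are added, no node of $\mathrm{An}(\{r_i,r_i'\})$ is connected to $u_i$ in $\mathcal L_Y$. The reports are therefore discarded, and the blocks are the pairs $\{a_i,b_i\}$.

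A superscript $\circ$ refers to the core. Let $R_d$ be the set of nodes other than $d$ that have a directed path to $d$ in $\mathcal L$ containing no node of $\mathrm{pa}^\circ(d)$.

**Lemma 2** *No entry walk for $d$ in the core meets $\mathrm{pa}(d)\setminus\mathrm{pa}^\circ(d)$. More generally, $R_d\cap N_d^\circ=\emptyset$.*

**Proof:** Suppose $v\in R_d\cap N_d^\circ$. The path from $v$ to $d$ enters $d$ from a discarded parent. Walk backwards from this parent to $v$, and continue along an entry walk in the core. The part beginning at the last occurrence of a discarded parent of $d$ is a witness for a discarded arc, which is impossible. The first assertion follows because discarded parents lie in $R_d$. □

## 3 Optimal strategies by block updating

### 3.1 Separation of components

We first show that decisions which depend on each other are shielded from irrelevant nodes by observations they all share.

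**Lemma 3** *Let $C$ be a set of decisions on which reliance is strongly connected, and let $F$ be a set of nodes disjoint from $C$ and from every $N_d$, $d\in C$. Put $A=\bigcup_{d\in C}A_d$. There are a set $Z\subseteq A\setminus C$ of non-value nodes containing $F\cap A$, and a partition $\mathrm{fa}(Z)=W\cup S$, such that*
$$W\subseteq Z,\qquad W\cap\mathrm{fa}(A\setminus Z)=\emptyset,\qquad S\subseteq\bigcap_{d\in C}\mathrm{pa}(d).$$

**Proof:** For $d\in C$, let $Z_d$ be the closure of $F\cap A_d$ under $d$-links, and put $W_d=\mathrm{fa}(Z_d)\setminus\mathrm{fa}(d)$. The set $Z_d$ misses $N_d\cup\{d\}$, so it consists of proper ancestors of $d$ by Lemma 1.

Suppose $d$ relies on $c\in C$. They share a value descendant, so $Z_d\subseteq A_c$. Also $\mathrm{fa}(c)$ misses $W_d$, since $c\in A_d\setminus Z_d$. Thus the $d$-links within $Z_d$ are $c$-links, giving $Z_d\subseteq Z_c$ and $W_d\subseteq W_c$.

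By strong connectivity these sets have common values $Z$ and $W$. Every node of $A$ whose family meets $W$ belongs to $Z$. With $S=\mathrm{fa}(Z)\setminus W$, the assertions follow. □

The expected sum of the utilities descending from $C$ can consequently be written as
$$\sum_{x_S}g(x_S)h(x_S),\qquad g(x_S)=\sum_{x_W}\prod_{v\in Z}p_v. \tag{1}$$
Here $h$ is the product of the tables in $A\setminus Z$ and the sum of these utilities, summed over the remaining variables of $A$. The other expected utilities do not depend on the policies of $C$.

A *solution order* $C_1,\ldots,C_l$ of the components is one in which decisions in $C_i$ rely only on decisions in $C_1\cup\cdots\cup C_i$. Such an order always exists.

**Lemma 4** *In any diagram, updating the components once in a solution order, from the uniform strategy, gives a global maximum. If each component lies in a member of $\mathcal B$, there are no traps, and for positive specifications every $\mathcal B$-local maximum is global.*

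**Proof:** Fix the policies of $C_1,\ldots,C_{i-1}$. Apply (1) with $C=C_i$ and $F=\bigcup_{j>i}C_j$. The policies of $C$ do not occur in $g$, and those of $F$ do not occur in $h$.

All members of $C$ observe $S$, so the values $h(x_S)$ can be maximized separately. A joint policy for $C$ is therefore optimal exactly when it maximizes $h(x_S)$ wherever $g(x_S)>0$. The support of $g$ is largest when the policies of $F$ are uniform, and it is full for a positive specification. In either case, an optimal joint policy for $C$ remains optimal for all policies of $F$.

Let $\hat q$ be the result of the cycle, or a $\mathcal B$-local maximum of a positive specification. In an arbitrary strategy, substitute the policies of $\hat q$ on $C_1,C_2,\ldots$ in turn. By the preceding paragraph, no substitution decreases $\mathrm{EU}$. The final value is $\mathrm{EU}(\hat q)$, since decisions outside the components affect no utility. Hence $\hat q$ is a global maximum. If pure policies are chosen in the cycle, these substitutions are moves from any pure strategy, so there are no traps. □

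### 3.2 Reduction to the core

**Lemma 5** *Let $\Xi$ be a set of parentless chance nodes that no decision observes. Adding all arcs $\xi\to d$ with $\xi\in\Xi\setminus N_d$ does not increase the maximal expected utility.*

**Proof:** By induction it suffices to treat one node $\xi$ and to show also that no set $N_d$ changes. Put $D=\{d:\xi\notin N_d\}$. The new arcs can add only $\xi$ to a set $A_d$, and they affect only links through $\xi$.

For $d\in D$, no such link touched $N_d$ before the addition, and none exists afterwards. For $d\notin D$, every $e\in D\cap A_d$ already lies in $N_d$, since otherwise Lemma 1 would give $\xi\in N_d\subseteq N_e$. The new links then join nodes of $N_d$. In both cases $N_d$ is unchanged.

We now remove the new arcs without loss. Let $D'\subseteq D$ be the decisions still observing $\xi$. Among the strong components of the original reliance relation restricted to $D'$, choose one, $C$, that relies on no member of $D'\setminus C$.

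Consider the diagram in which only $D'\setminus C$ observes $\xi$. For $d\in C$, no node of the original $N_d$ has $\xi$ in its family, so $N_d$ is again unchanged. Apply Lemma 3 in this diagram with $F=\{\xi\}$. Either $\xi\in W$ or $\xi\notin A$. If the policies of $C$ are allowed to use $\xi$, expression (1) therefore becomes
$$\sum_{x_S,x_\xi}g(x_S,x_\xi)\,h(x_S;x_\xi),$$
where $g\ge0$ and $x_\xi$ enters $h$ only through those policies.

For each $x_S$, choose a value of $x_\xi$ maximizing $h$. Every member of $C$ can compute this value and use it in place of the observed one. This does not decrease $\mathrm{EU}$, and $C$ no longer uses $\xi$. Repeat with $D'\setminus C$. □

**Theorem 1** *For every diagram $\mathcal L$ and every specification, ordinary or not, the following hold.*

1. *$\mathcal L^\circ$ and $\mathcal L$ have the same maximal expected utility.*
2. *Updating the blocks once in $\mathcal L^\circ$, in a solution order and from the uniform strategy, gives a global maximum for $\mathcal L$.*
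3. *If each block lies in a member of $\mathcal B$, then $\mathcal L^\circ$ has no traps. If the specification is also positive, every $\mathcal B$-local maximum of $\mathcal L^\circ$ is a global maximum for $\mathcal L$.*

**Proof:** By Lemma 4 it suffices to prove (1). Expand the core as follows. Replace each decision $d$ by a decision $\bar d$, which has the same parents and selects the alternative, followed by a chance node $d$, which executes it and retains the children. Then give each chance node $v$ a new finite random parent $\xi_v$, so that $x_v$ becomes a function of its parents. Strategies and expected utilities are unchanged.

We claim that $\xi_v\notin N_{\bar d}$ for $v\in R_d$. Otherwise take a chain of $\bar d$-links from $\xi_v$ to a value descendant of $\bar d$, and identify $\xi_w$ and $\bar w$ with $w$. Until it first uses a link through $d$, the chain becomes a chain of $d$-links in the core, starting at $v\ne d$. It thus reaches either $\Upsilon_d^\circ$ or a child of $d$ in $A_d^\circ$. Such a child lies in $N_d^\circ$ by Lemma 1. Hence $v\in N_d^\circ$, contrary to Lemma 2.

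By Lemma 5, letting each $\bar d$ observe all $\xi_v$ with $v\in R_d$ does not increase the maximum. Now fix a pure strategy $q$ of $\mathcal L$. Every parent in $\mathcal L$ of a node in $R_d\cup\{d\}$ lies in $R_d\cup\mathrm{pa}^\circ(d)$. Thus $\bar d$ can compute, in topological order, the states that $R_d$ takes under $q$, and then select the alternative prescribed by $q$. This reproduces $\mathrm{EU}(q)$ and proves (1). □

## 4 Traps within LIMIDs

We first build a trap in which decisions can be compelled to process their observations. We then replace compulsion by incentives, one arc at a time.

### 4.1 Emulation

In a *$Y$-specification* of $\mathcal L$, the execution table of each decision may also depend on its parents in $\mathcal L_Y$. Policies still use all parents in $\mathcal L$. Thus a specification is an $\emptyset$-specification. All strategies in this section's constructions are pure.

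**Definition 4** Let $\sigma$ be a $Y$-specification and $\sigma'$ a $Y'$-specification. Then $\sigma'$ *emulates* $\sigma$ if there are a set $H$ of strategies of $\sigma'$ and a map $\pi$, acting separately on each policy, such that

- (E1) $\pi$ maps $H$ onto the strategies of $\sigma$;
- (E2) every strategy in $H$ is strictly better than every strategy outside $H$;
- (E3) for $q,q'\in H$, if $\pi q$ is strictly better than $\pi q'$, then $q$ is strictly better than $q'$;
- (E4) if a policy ignores a parent, so does its image.

An information arc $p\to d$ is *needed* if the policy of $d$ depends on $p$ in every pure global maximum.

**Lemma 6** *If $\sigma'$ emulates $\sigma$, then arcs needed in $\sigma$ are needed in $\sigma'$. If $\sigma$ has a trap for $\mathcal B$, so does $\sigma'$.*

**Proof:** By (E1)–(E3), global maxima of $\sigma'$ lie in $H$ and map to global maxima. The first assertion follows from (E4). A sequence of moves starting in $H$ stays in $H$ and maps to a sequence of moves. A preimage in $H$ of a trap is therefore a trap. □

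There are finitely many pure strategies, so any sufficiently small perturbation of the probabilities is an emulation. In particular, we may always pass to positive tables.

### 4.2 Audits

An audit tests whether a decision $d$ correctly reports a *true value* $i$ in a finite set $I$. It uses an entry walk $w_0,\ldots,w_n=u$, a directed path from $d$ to $u$, and a number $0<\eta<1$.

Each position $t$ receives a *tag* $y_t\in\{0,1\}^I$, with addition modulo two. A *source* is an interior position from which both arcs point away. Its tag has independent coordinates, each equal to one with probability $\eta$. At any other position, the tag is the sum of the tags at adjacent positions whose arcs point to it. At position zero we also add a *mask* $\rho$. It has $\rho(i)=0$, and its other coordinates are drawn like those of a source.

For $t<n$, the tag is an additional component of the state of $w_t$. Repeated nodes carry one component for each occurrence. If $n=0$, utilities are averaged over the mask. Since the walk is open, $d$ observes exactly the collider tags. Writing $s$ for their sum, we have $y_n=\rho+s$.

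The alternative of $d$ includes an *announcement* $(j,b)\in I\times\{0,1\}$. With probability $\eta$ it is *sent*: it enters the state of $d$ and is copied along the path to $u$. Otherwise these components are blank. A sent announcement incurs a fine if $b\ne y_n(j)$.

The following properties follow directly from the sums defining the tags.

- (A1) The announcement $(i,s(i))$ is never fined.
- (A2) For $j\ne i$, flipping coordinate $j$ of the mask and of every source tag gives a possible mask, preserves all collider tags, and changes $y_n(j)$.
- (A3) Suppose $w_{t-1}\leftarrow w_t$. Then $y_t$ and the collider tags after $t$ are in one-to-one correspondence with the source tags from $t$ onwards. Moreover, $y_n$ is the sum of $y_t$ and those collider tags.

**Lemma 7** *Let $Y$ be the set of information arcs of the core. If a block $C$ lies in no member of $\mathcal B$, some $Y$-specification of $\mathcal L$ has a trap.*

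**Proof:** If $C=\{d\}$, let $d$ choose a bit, copy it to a value node through the core, and charge one unit for zero. The policy of $d$ cannot move, so choosing zero gives a trap.

Otherwise fix a topological order of $\mathcal L$. Each member of $C$ chooses a *mode* in $\{0,1\}$. For each pair $c,d\in C$ relying on each other in the core, with $c$ earlier, install an independent audit of $d$ with $\eta=1/2$. Use an entry walk from $c$ and a directed path, both in the core. The true value is the mode of $c$, and the report $j$ is the mode of $d$. By Lemma 2, $d$ sees only collider tags of this audit, even in $\mathcal L$.

An alternative of a member of $C$ consists of its mode and its bits $b$. Other decisions have one alternative. States consist only of tags and announcements, which the tables process automatically. Besides the fines, charge one unit for each sent announcement with $j=0$.

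By (A1) there are strategies $q_0$ and $q_1$ that are never fined and always use modes zero and one, respectively. The latter attains the maximum, which is zero. Make the fine so large that every strategy risking it is worse than $q_0$.

Consider a strategy that is never fined. When all masks vanish and nothing is sent, all states are determined by the collection $\omega$ of source tags. Let $\mu_e(\omega)$ be the mode then chosen by $e$. Call $e$ *low* if $\mu_e\equiv0$. For the audit of a pair $c,d$, let $\omega^j$ result from flipping coordinate $j$ of its sources. We claim that
$$\mu_d(\omega)=j\quad\Longrightarrow\quad\mu_c(\omega^j)=j. \tag{2}$$

Suppose not, and compare two outcomes in which only the announcement of this audit is sent. The first has sources $\omega$ and zero masks. The second has sources $\omega^j$, the $j$th unit vector as the mask of this audit, and all other masks zero.

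Neither this mask nor this announcement can affect the parents of $c$. In the second outcome $c$ therefore has mode $\mu_c(\omega^j)\ne j$, so both outcomes have positive probability. By (A2), $d$ makes the same announcement $(j,b)$ in both and is fined in one. This proves (2).

Since $\omega\mapsto\omega^0$ is a bijection, (2) shows that $c$ is low exactly when $d$ is low. By Lemma 1, all members of $C$ are low as soon as one is.

Every move leaves the policy of some member of $C$ unchanged. Thus all strategies reachable from $q_0$ are never fined and have all members of $C$ low. They pay the charge with positive probability, so $q_0$ is a trap. □

### 4.3 Replacing compulsion by incentives

Suppose some information arc outside $Y$ has a witness. Among all such arcs and witnesses, choose $p\to d$ and $v_0,\ldots,v_n=u$ with the smallest $m$ in Definition 3. Put $Y^+=Y\cup\{p\to d\}$.

**Lemma 8** *From any $Y^+$-specification, a finite chain of emulations leads to a $Y$-specification. If $p$ originally has at least two states, the arc $p\to d$ is needed in the result.*

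**Proof:** We first make $d$ report $x_p$ truthfully. We then deal with the decisions on the initial part of the witness.

*Step 1: truthful reports.* Make the given tables positive. If $v_0\leftarrow v_1$, the witness is an entry walk in $\mathcal L$. Otherwise deleting $v_0$ gives one. Install an audit on this walk, with a path from $d$ to $u$ in $\mathcal L_Y$. Its true value is the old state $x_p$, which is available at the first node of the entry walk.

An alternative of $d$ is now $(a,j,b)$, where $a$ is an old alternative. Its execution table uses $j$ in place of $x_p$. Apart from arcs of $Y$, execution tables now read only arcs among the first $m$ steps of the witness, and only to obtain tags.

Let $H$ be the set of strategies that are never fined. Let $\pi$ record the old alternatives chosen when all observed tags vanish and announcements are blank. Then (E4) holds, and (A1) gives (E1).

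By positivity, each configuration of old states can occur together with any source tags and any mask vanishing at $x_p$, whatever the strategy. If $d$ reports $j\ne x_p$ when its observed tags vanish, (A2) therefore gives two possible outcomes that it cannot distinguish, one of which is fined. Hence strategies in $H$ report truthfully whenever these tags vanish.

As $\eta\to0$, the probability that all sources and the mask vanish and nothing is sent tends to one. Thus $\mathrm{EU}(q)\to\mathrm{EU}(\pi q)$ for $q\in H$. Choose $\eta$ small enough for (E3), and then the fine large enough for (E2).

If $p$ has at least two old states, truthful reporting makes $p\to d$ needed. If $m=0$, the proof is complete.

*Step 2: faithful relays.* Suppose $m\ge1$. Call $v_t$, $t<m$, a *relay* if $v_{t+1}\to v_t$ is an information arc outside $Y$. Minimality of $m$ has three consequences.

- (i) The node $v_{m-1}$ is a relay.
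- (ii) Every collider after position $m$ is a parent of $d$ in $\mathcal L_Y$. Otherwise the part of the walk starting there is a witness with $m=0$.
- (iii) For $t\le m-2$, no parent of $v_t$ occupies a non-collider position beyond $t+1$. Otherwise jumping to that position decreases $m$.

Let $z$ comprise all state components other than the tags $y_1,\ldots,y_{n-1}$. Perturb the result of Step 1 so that, at each node, the components of $z$ are replaced by uniformly random values with a small probability. Put $y=y_m$, and order $T=\{0,1\}^I$ linearly with $0$ least. For $0<\theta\le1/2$, make the following changes.

- Each relay additionally chooses $\tau\in T$, which its table uses in place of the incoming tag. With probability $\theta$ a *slip* first replaces $\tau$ by a uniformly chosen $\tau'\le\tau$.
- With probability $\theta$, the node $p$ *displays* in its state the value it used for $y_1$.
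- The decision $d$ additionally chooses a *claim* in $T$. A nonzero claim enters its state and is copied to $u$, together with the sum of the collider tags after position $m$. For a zero claim these components are blank.

By (ii) this is a $Y$-specification. By (A3), $u$ can recover $y$ whenever the claim is nonzero. Define a test utility
$$\Phi=\begin{cases}1/\theta&\text{if the claim equals }y\text{ and }y\ne0,\\-M&\text{if the claim exceeds }y,\\0&\text{otherwise.}\end{cases}$$

A *background* consists of values of $z$ and of the collider tags after position $m$. Under every strategy, each background can occur with every $y$, every pattern of slips, and with or without a display.

Fix a strategy and a background, and number the $r$ relays in the direction of transmission. By (A3), the choice of the first is a function $\phi_1$ of $y$. By (iii) and acyclicity, the choice of each later relay is a function $\phi_k$ of the tag it receives. The claim is a function $\psi$ of the displayed value, and is constant when there is no display.

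Call a strategy *faithful* if, for every background, all these functions are the identity and the claim without a display is zero. All faithful strategies have the same value of $E\Phi$, which tends to $\beta=P(y\ne0)$ as $\theta\to0$.

Consider a strategy whose claim never exceeds $y$. Since $y=0$ is always possible, it claims zero when there is no display. Hence
$$E\Phi=P(\text{claim}=y\ne0\mid\text{display}).$$
If $\psi\phi_r\cdots\phi_1$ is not the identity for some background, it fails at some $y\ne0$. Considering the outcome without slips gives $E\Phi\le\beta-\gamma$, where $\gamma>0$ can be chosen independently of $\theta$ and of the strategy.

Suppose instead that this composition is the identity for every background. All its factors are then bijections. Put $\chi_k=\psi\phi_r\cdots\phi_{k+1}$, with $\chi_r=\psi$. If relay $k$ chooses $\tau$ and there has been no earlier slip, then $y=\chi_k(\tau)$. A single slip at this relay must not produce an excessive claim, so
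$$\chi_k(\tau')\le\chi_k(\tau)\quad\text{whenever }\tau'\le\tau.$$
A monotone bijection of a finite linear order is the identity. Thus every $\chi_k$ is the identity, and the strategy is faithful.

For small $\theta$ and then large $M$, the faithful strategies are therefore exactly the maximizers of $E\Phi$. Take them as $H$, and let $\pi$ record the old alternatives chosen when display and claim components are blank. Conditions (E1) and (E4) hold. Without slips or a display, a faithful strategy behaves as its image, so (E3) holds for small $\theta$. Adding a sufficiently large multiple of $\Phi$ to $U_u$ gives (E2) and does not affect comparisons within $H$. □

### 4.4 Necessity of the core and the blocks

**Theorem 2** *Let $\mathcal L'$ be obtained from $\mathcal L$ by deleting any set of information arcs, and let $\mathcal B$ be any family of sets of decisions. Suppose that, for every positive specification, every $\mathcal B$-local maximum of $\mathcal L'$ is a global maximum for $\mathcal L$. Then $\mathcal L'$ contains $\mathcal L^\circ$, and every block of $\mathcal L$ lies in a member of $\mathcal B$.*

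**Proof:** The core of any diagram can be built by repeatedly adding the arc chosen before Lemma 8. Apply Lemmas 8 and 6 backwards along this sequence. Starting at the step where a given arc was added, we find that every information arc of the core is needed in some specification. Starting from Lemma 7, we find that a block lying in no member of $\mathcal B$ gives a specification with a trap. This specification may be taken positive.

The hypothesis implies that $\mathcal L'$ and $\mathcal L$ have equal maxima for positive specifications, and hence, by continuity, for all specifications. By Theorem 1, $(\mathcal L')^\circ$ always attains the maximum of $\mathcal L$. It must therefore contain every arc that is ever needed in $\mathcal L$, so
$$\mathcal L^\circ\subseteq(\mathcal L')^\circ\subseteq\mathcal L'.$$
Now $\mathcal L^\circ$ is a subdiagram of $\mathcal L'$ that always attains its maximum. The same reasoning gives $(\mathcal L')^\circ\subseteq\mathcal L^\circ$.

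Thus $\mathcal L'$ and $\mathcal L$ have the same blocks. If one lay in no member of $\mathcal B$, some positive specification of $\mathcal L'$ would have a trap, and hence a local maximum that is not global. □

**Corollary 1** *Let $\mathcal B$ consist of all sets of at most $k$ decisions. Some deletion of information arcs makes every $\mathcal B$-local maximum globally optimal for $\mathcal L$, for all positive specifications, if and only if every block has at most $k$ members.*

The proof by Lauritzen and Nilsson that a policy may ignore a non-requisite parent is unaffected by execution tables. By Lemma 4, Theorem 2 therefore applies to $\mathcal L_{\min}$ and its components. The core is always contained in $\mathcal L_{\min}$, and every block lies within a component of $\mathcal L_{\min}$. For a soluble minimal reduction the blocks are singletons. SITES shows that in general the gain is unbounded.

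## 5 Ordinary specifications

### 5.1 Mediated diagrams

Execution errors cannot simply be omitted from Theorem 2. The diagram with arcs $c\to e\to d$ and $c\to u\leftarrow d$, where $c,e,d$ are decisions, has one block of size three. For an ordinary specification, however, updating $\{c,d\}$ finds an optimal pair of constant actions.

Call a diagram *mediated* if no decision is a parent of a decision, and each set $\mathrm{An}(u)$, for a value node $u$, contains at most one child of each decision. The usual diagram of a memoryless POMDP, with rewards depending on the current state and action, is mediated.

**Corollary 2** *For mediated diagrams, Theorems 1 and 2 and Corollary 1 remain true when "positive" is replaced by "ordinary, with strictly positive chance tables".*

**Proof:** In (1), the set $S$ contains only chance nodes. Positive chance tables therefore give $g>0$, which is all that Lemma 4 uses.

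Conversely, given a positive specification, take the alternatives of each decision as its states. Average the table or utility of each child over the execution tables of its decision parents. Each value node has at most one child of any decision in its ancestral set, so its expected utility is unchanged. The resulting ordinary specification has positive chance tables, the same strategies, and the same function $\mathrm{EU}$. □

**Example 2 (PIGS)** The pig-breeding diagram of Lauritzen and Nilsson, extended to $n$ treatments, has arcs
$$h_i\to t_i\to d_i\to h_{i+1},\qquad h_i\to h_{i+1},\qquad d_i\to u_i,\qquad h_{n+1}\to u.$$
It is mediated and equals its core, and all its decisions form one block. Some ordinary specification of this diagram therefore has a suboptimal strategy that cannot be improved by changing any $n-1$ policies. □

### 5.2 Single policies

For single updates we can treat every minimal diagram. Minimality means that no parent $p$ of a decision $e$ is d-separated from $\Upsilon_e$ by $\mathrm{fa}(e)\setminus\{p\}$. Cutting a connecting walk at its last visit to $p$ then gives an $e$-open walk from $p$ to $\Upsilon_e$.

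An equivalence of the following kind is stated without minimality by Parmentier *et al.* (2019, Proposition 11). Some such hypothesis is necessary. Give each of three decisions $c\to e\leftarrow d$ its own value node. Then $c$ and $d$ rely on each other, but choosing a best constant at $e$ and then updating $c$ and $d$ is always optimal.

**Theorem 3** *Let $\mathcal L$ be minimal, and let $\mathcal B$ consist of the single decisions. There is an ordinary specification with a trap if and only if the reliance relation has a cycle.*

**Proof:** Lemma 4 covers the acyclic case. Otherwise fix a topological order, and let $d$ be the last decision that relies on an earlier one. Call the decisions after $d$ *late*.

If $e$ is $d$ or is late, every late decision $f\in N_e$ is a descendant of $e$. Indeed, $f$ comes after $e$ and does not rely on it, so Lemma 1 applies.

A descendant of $e$ cannot lead to a collider of an entry walk for $e$. It can therefore occur only on the final directed part of the walk, and never as a source. If the whole walk consists of descendants of $e$, we copy the true value along it and apply the mask at the value node. With this convention, descendants of $e$ only copy values in its audits. In this proof announcements are always sent.

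Initially we treat the late decisions as *automata*, each with one alternative and a state determined by its parents. Take an entry walk for $d$ from an earlier decision, and consider the last position occupied by a decision $c$ earlier than $d$. Let $I=\{0,1\}$ and $\eta=1/2$. The state of $d$ is an announcement $(j,b)$, subject to the charge and a sufficiently large fine as in Lemma 7. Unused nodes have one state. There are two cases.

1. *The next arc points away from $c$.* Then $d$ does not observe $c$. Give $c$ two states, and audit its state along the rest of the walk. Neither $c$ nor $d$ observes the announcement, so the proof of (2) applies. A single move leaves one of their policies unchanged, and using zero at both gives a trap.

2. *The next arc points into $c$.* Going back along the walk gives a directed path from $c$ to a parent of $d$, possibly $c$ itself, that meets $\mathrm{pa}(d)$ only at its end. Give its nodes one bit each, chosen freely at decisions and copied at chance nodes. Install tags only at the positions after $c$, and let $y$ be the first of them.

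   By (A3), transmitting $y(j)$ along the path lets $d$ announce $y_n(j)$ correctly. Start with $j=0$. As long as there is no fine and $d$ always reports $j=0$, the received bit is in one-to-one correspondence with $y_n(0)$, given the collider tags. Every parent configuration of $d$ then has positive probability and leaves $y_n(1)$ uniform. No single move can introduce $j=1$, although transmitting $y(1)$ would avoid the charge. This is a trap.

It remains to turn the automata into ordinary decisions. Let $e$ be the earliest remaining automaton, with $x_e=\varphi(x_{\mathrm{pa}(e)})$. By minimality we can install an audit for each parent $p$, with true value $x_p$, as in Step 1 of Lemma 8. All decisions on these entry walks are descendants of $e$, so they only copy and remain automata. Let $e$ choose as its state the list of announcements $(j_p,b_p)$. Its children use $\varphi((j_p)_p)$ in place of the old $x_e$.

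No decision that is a proper ancestor of $e$ observes a non-collider tag, since it would then belong to $N_e$. The flip in (A2) therefore changes nothing observed by these decisions or by $e$. Hence a strategy that never incurs the new fines reports truthfully in every possible outcome in which all new sources and masks vanish.

Define $H$ and $\pi$ as in Step 1 of Lemma 8, with $\pi$ trivial at $e$. Small $\eta$ and large fines for the new audits again give an emulation. Repeating this for all late decisions and applying Lemma 6 gives an ordinary specification with a trap. □

## 6 Perspectives

The blocks determine how much joint optimization suffices in every LIMID and, when execution may be fallible, how much is necessary. They are cheap to find, although updating a large block may itself be expensive.

Three questions are not settled here. For ordinary specifications, we have not determined the necessary sets beyond mediated diagrams and single updates in minimal diagrams. We have not bounded the state spaces of the counterexamples independently of the diagram. Finally, the existence of a trap does not show that updating from the uniform strategy must reach one.
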